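\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\pa}{p^{\mathrm{age}}}

\begin{document}

\title{Epidemic Source Detection with a Known Outbreak Age: Irregular Vertices and the Optimal Error Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Irregular vertices are usually regarded as an obstacle to epidemic source detection. We ask how much they can help. In the susceptible-infected model with a uniformly random source, we construct bounded-degree networks on which one arbitrarily late snapshot, together with the age of the outbreak, identifies the source exactly with probability close to one. We also determine the order of the best possible error: over all networks of maximum degree $D$, it is $\Theta(1/\sqrt{\log D})$. More precisely, the optimal error with $K$ distinct degrees is $\Theta(1/\sqrt K)$. The lower bound allows arbitrary cycles and is proved by reversing chains of transmissions. Both the irregular vertices and the age are needed. If either is removed, no bounded-degree network has a limiting detection probability above one half.
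\end{abstract}

\section{Introduction}

Contact tracing usually begins long after an outbreak has started. By then the investigator has a large graph of infected people and little information about the order in which they were infected. The start of the outbreak may nevertheless be datable, for instance through a known exposure event. A single date names nobody, and one might expect its value to vanish as the outbreak grows. This raises a basic question: {\it how reliably can one late snapshot identify Patient Zero on the most favorable contact network, and does it matter whether the age of the outbreak is known?}

Shah and Zaman \cite{who} posed source detection in the susceptible-infected ($\mathsf{SI}$) model as maximum likelihood (ML) estimation and solved it on regular trees using rumor centrality. There the limiting detection probability is $1/4$ for degree three and tends to $1-\ln 2\approx0.307$ as the degree grows \cite{random,dong}. The latter constant goes back to Haigh \cite{haigh}. Confidence close to one has been obtained by returning a set of vertices \cite{khim,adam,optimal,centrality}, recently also for growing trees with added cycles \cite{noisy}. It has also been obtained from several independent outbreaks \cite{multiple}, and in discrete-time cascade models \cite{zhu,cascade}. On geometric trees the detection probability tends to one \cite{who,random}, but there the source is a distinguished root around which the tree is assumed to be balanced.

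Yu, Tan and Fu \cite{ytf} studied {\it irregular vertices}, whose degree is below that of an otherwise regular network. They described how these vertices and cycles move the ML estimator, and they linked growing errors in their experiments to a growing number of irregular vertices. The closest work to ours is by Yu and Tan \cite{time}, who included the observation time in the likelihood. They showed that it cancels from likelihood ratios on regular trees, and they gave time-dependent estimators for other graphs. For adaptive diffusion, a protocol designed to hide the source, irregular degrees are known to assist the observer \cite{hiding}.

We know of no earlier family of bounded-degree networks on which a uniformly random $\mathsf{SI}$ source is found from one late snapshot with limiting probability above $1-\ln2$. We show that irregular vertices and the outbreak age together bring this probability arbitrarily close to one, and we find the optimal rate. Table \ref{tab:results} compares the results with prior work.

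\begin{table}[ht]
\caption{Limiting detection probability for a uniformly random source. Regular trees are represented by finite regular graphs of large girth.}
\label{tab:results}
\centering
\begin{tabular}{c|c|c|c}
Underlying network & Age known & Detection probability & Reference\\ \hline
Regular tree, large degree & Yes or no & $1-\ln2+o(1)$ & \cite{random,time}\\ \hline
Any network of bounded degree & No & at most $1/2$ & Theorem \ref{thm:noage}\\ \hline
Best network with $K$ distinct degrees & Yes & $1-\Theta(K^{-1/2})$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\ \hline
Best network of maximum degree $D$ & Yes & $1-\Theta((\log D)^{-1/2})$ & Corollary \ref{cor:main}
\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We construct networks with $K$ distinct degrees on which the ML estimator, given the outbreak age, has error probability $O(K^{-1/2})$. The degrees and the error bound do not depend on the size of the snapshot.
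\item We prove a matching lower bound for every network, with no restriction on its cycles. Thus the smallest maximum degree that permits error $\epsilon$ is $\exp(\Theta(\epsilon^{-2}))$.
\item We show that the age is essential. Without it, a snapshot of $n$ vertices gives a detection probability of at most $1/2+2^{D+1}/n$.
\end{itemize}

\section{Preliminaries on the Spreading Model}

The contact network $G=(V,E)$ is a finite connected simple graph with $N\ge2$ vertices, and it is known to the observer. Vertex $v$ has degree $d_v\le D$. The source $v^\star$ is uniform on $V$ and is infected at time $0$. Each infected vertex $x$ sends {\it arrows} $x\to y$ to each neighbor $y$ at the times of independent Poisson processes of rate one. We say that $x$ {\it fires} when it sends an arrow. An arrow infects its target unless the target is already infected. This is the model of \cite{who,ytf}, with independent exponential spreading times.

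Let $t_x$ be the infection time of $x$, and let $I_t$ be the infected set at time $t$. We write $P_S$ and $\Ex_S$ for the epidemic started from a set $S$, and $P_v$ and $\Ex_v$ when $S=\{v\}$. Since each vertex fires at rate at most $D$,
\begin{equation}\label{eq:growth}
\Ex_S|I_t|\le |S|e^{Dt}.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants whose values may change.

\begin{definition}
For $2\le n\le N$, the {\it snapshot} $G_n$ is the subgraph induced by the first $n$ infected vertices. Its {\it age} $T_n$ is the time of the $n$th infection. We denote by $p_n(G)$ the largest probability of guessing $v^\star$ from $G_n$, and by $\pa_n(G)$ the largest probability of guessing it from $(G_n,T_n)$.
\end{definition}

Both optima are attained by ML estimators, and randomization does not improve them. An observer can continue the epidemic from its current state by simulation, so both are nonincreasing in $n$. Hence the following limit exists:
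\begin{equation}
\varepsilon(D)=\lim_{n\to\infty}\ \inf_G\ \bigl(1-\pa_n(G)\bigr),
\end{equation}
where $G$ ranges over networks with at least $n$ vertices and all degrees at most $D$.

We next recall the epidemic on the infinite $\Delta$-regular tree, $\Delta\ge4$, started at a vertex $o$. Put $\lambda=\Delta-2$ and $\alpha=1/\lambda$. The first two facts below are the standard Yule process and P\'olya urn limits \cite{athreya,random,khim}. The third follows from the formula for the ratio of rumor centralities of adjacent vertices \cite{who}.
\begin{itemize}
\item[(F1)] Almost surely $e^{-\lambda t}|I_t|\to W$, where $W$ has the Gamma law with shape $1+2\alpha$ and scale one.
\item[(F2)] Let $o=x_0,x_1,\dots,x_k=x$ be a path. The fraction of infected vertices in the subtree rooted at $x_j$ converges almost surely to a limit $y_j$. The variables $y_1,y_2/y_1,\dots,y_k/y_{k-1}$ are independent. The first is $\mathrm{Beta}(\alpha,1+\alpha)$ and the others are $\mathrm{Beta}(\alpha,1)$.
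\item[(F3)] The ratio of the rumor centralities of $x$ and $o$ converges to $R(x)=\prod_{j=1}^k y_j/(1-y_j)$.
\end{itemize}

\begin{lemma}\label{lem:rank}
For every $\Delta\ge4$, we have $\Ex\sum_x\sqrt{R(x)}\le 2e^{2\pi}$.
\end{lemma}

Remark: In particular, the source has bounded expected rank under rumor centrality. This is known for uniform attachment trees \cite{adam,centrality}. We need the weighted form above, uniformly in $\Delta$. All lemmas and theorems are proved in the Appendix.

\section{Networks with Irregular Vertices of Many Degrees}

\subsection{Impact of the Outbreak Age}

\begin{example}\label{ex:clock}
Let the source have degree $b$, and let its neighbors lie in disjoint $\Delta$-regular trees, where $\Delta\gg b$. Nothing happens until an exponential time $s$ of rate $b$. By (F1), the tree entered first then contains about $We^{\lambda(t-s)}$ infected vertices at time $t$. An observer who knows $t$ recovers $s$ with an error of order $1/\Delta$, however large $t$ is. Since $s$ is typically of order $1/b$, this reveals the order of magnitude of the degree of the source.
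\end{example}

The example suggests the following heuristic. Give each vertex of these trees $\rho b$ irregular neighbors of degree $b$, with $\rho$ small. A source of degree $b$ infects a second tree within a time of order $1/b$ after the first. Another vertex of degree $b$ imitates this with probability of order $1/b$, because it must first be infected itself. So we expect about $\rho$ impostors of degree $b$.

Now use $K$ geometrically spaced values of $b$. The age excludes impostors whose degree has the wrong order of magnitude, so their contribution remains about $\rho$. The tree vertices, which are hard to identify as sources, form only a fraction $1/(1+K\rho)$ of the network. These two errors balance at $\rho=K^{-1/2}$.

\subsection{Graded Networks and a Detection Algorithm}

\begin{definition}
For an integer $r\ge2$, put $a_i=r2^i$ for $1\le i\le r^2$, and let $a=r2^{r^2}$ and $\Delta=a^2$. A network is {\it $r$-graded} if it consists of core vertices and irregular vertices of types $1,\dots,r^2$, such that:
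\begin{enumerate}
\item each core vertex has $\Delta$ core neighbors and $2^i$ neighbors of type $i$ for every $i$;
\item each vertex of type $i$ has $a_i$ neighbors, all in the core.
\end{enumerate}
\end{definition}

The core vertices have a common degree $d\le a^2+a$, and the irregular vertices have smaller degrees. Counting edges shows that each type has $1/r$ times as many vertices as the core. The core therefore contains a fraction $1/(r+1)$ of all vertices.

The universal cover of an $r$-graded network is an infinite tree $\mathbb T_r$. Its core splits into $\Delta$-regular trees, which we call {\it clusters}. The epidemic enters each cluster $\Cl$ through a single vertex, at a time $t_\Cl$. By (F1), we can estimate this time by
\begin{equation}\label{eq:entry}
\hat t_\Cl=\lim_{t\to\infty}\bigl(t-\alpha\ln|I_t\cap\Cl|\bigr)=t_\Cl-\alpha\ln W_\Cl .
\end{equation}
By (F3), the late states of the epidemic also determine the function $R$ on each cluster up to a constant factor. Put $g(z)=\min\{z,1/z\}^{1/2}$ for $z>0$.

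\begin{algorithm}[ht]
\caption{Source detection on an $r$-graded network of girth greater than $n$}
\label{algo}
\begin{algorithmic}
\Require $G_n$, $T_n$
\State Step 1: Lift $G_n$ to $\mathbb T_r$ and continue the epidemic from time $T_n$ by simulation.
\State Step 2: Find the cluster $\hat\Cl$ with the smallest $\hat t_\Cl$, and set $\hat s=\hat t_{\hat\Cl}$.
\State Step 3: Give each irregular vertex $u$ that has a neighbor $x(u)\in\hat\Cl$ the score
\[
\sqrt{R(x(u))}\; g(d_u\hat s)\sum_{\Cl\sim u,\ \Cl\ne\hat\Cl}e^{-d_u(\hat t_\Cl-\hat s)/2}.
\]
\State \textbf{Output:} the projection to $G$ of the vertex with the largest score.
\end{algorithmic}
\end{algorithm}

Here $\Cl\sim u$ means that $u$ has a neighbor in $\Cl$. The algorithm fails if $\hat s\le0$ or if an extremum is not uniquely attained. The three factors test whether $u$ is next to a central vertex, whether its degree fits the initial delay, and whether it infected a second cluster early. The algorithm uses an infinite simulation, and its purpose is to bound the error of the ML estimator, which does at least as well.

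\begin{theorem}\label{thm:upper}
For all $r,n\ge2$ there is a finite connected $r$-graded network of girth greater than $n$. Every such network satisfies
\[
\pa_n(G)\ge 1-C/r .
\]
\end{theorem}

\section{General Networks with a Known Age}

\subsection{Characterization of the Optimal Error}

Define the {\it degree classes} $V_i=\{v:2^i\le d_v<2^{i+1}\}$ for $i\ge0$.

\begin{theorem}\label{thm:lower}
If $G$ has at most $K$ nonempty degree classes, then
\[
1-\pa_n(G)\ \ge\ \frac{c}{\sqrt K}-\frac{e^{4D}}{n}.
\]
\end{theorem}

An $r$-graded network has $r^2+1$ distinct degrees, so Theorems \ref{thm:upper} and \ref{thm:lower} match. Its maximum degree is at most $2r^24^{r^2}$, while every network has at most $1+\log_2D$ nonempty classes. This gives the main result.

\begin{corollary}\label{cor:main}
For all $D\ge3$,
\[
\frac{c}{\sqrt{\log D}}\le\varepsilon(D)\le\frac{C}{\sqrt{\log D}} .
\]
\end{corollary}

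Remark: The same rate holds when the snapshot is taken at a known deterministic time $t\ge4$, as in \cite{time}. The lower bound is proved for $I_4$, from which $I_t$ can be simulated. For the upper bound, take $n\ge re^{dt}$, simulate $(G_n,T_n)$ from $I_t$, and use (\ref{eq:growth}).

\subsection{Local Ambiguities of the Source}

Let $\pi_v$ be the law of $I_4$ under $P_v$. For $s\le4$, let $\Pi_{S,s}$ be the law of $I_4$ given $I_s=S$. For a nonnegative vector $z$, put $\Phi(z)=\sum_vz_v-\max_vz_v$, and define
\[
\Err=\sum_{A\subseteq V}\Phi\bigl((\pi_v(A))_{v\in V}\bigr),\qquad
\Err_i=\sum_{A\subseteq V}\Phi\bigl((\pi_v(A))_{v\in V_i}\bigr),
\]
with $\Err_i=0$ if $V_i$ is empty. Then $\Err/N$ is the optimal error probability given $I_4$, and $\sum_i\Err_i\le\Err$. For each vertex $x$, put
\[
\eta_x=\frac1{d_x}\sum_{y\sim x}\min\Bigl\{1,\frac{d_x}{d_y}\Bigr\},\qquad
h_x=\frac1{d_x}\sum_{y\sim x}\Ex_y\,e^{-d_xt_x}.
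\]
The first quantity is small when most neighbors of $x$ have much larger degree than $x$. The second is the probability that a source at $x$ receives an arrow before it fires for the second time. It accounts for the effect of cycles. Reliable detection forces both quantities to be small on average, apart from a term for low degrees.

\begin{lemma}\label{lem:local}
We have $\sum_{x\in V}\eta_x\le4\Err$, and $\sum_{x\in V_i}h_x\le e^2\Err_i+2^{1-i}N$ for every $i$.
\end{lemma}

The next lemma limits how many possible sources from one class can be attached to the same infected set.

\begin{lemma}\label{lem:impostor}
Fix $i$, put $\delta=2^{-i}$, and let $J\subseteq[0,3]$ be an interval of length $\delta$. Let $\nu$ be a measure on subsets of $V$, with finite total mass $\|\nu\|$. For each $S$ and each edge $uy$ with $u\in V_i\setminus S$ and $y\in S$, let $w_{uy}(S)\in[0,1]$, and set all other weights to zero. Suppose that $w_u(S):=\sum_yw_{uy}(S)\le M$ for all $u$ and $S$, and that
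\begin{equation}\label{eq:hyp}
\pi_u\ \ge\ e^{-6}\int_J\sum_S\nu(S)\,w_u(S)\,\Pi_{S\cup\{u\},s}\,ds\qquad(u\in V_i).
\end{equation}
Then, for every $\theta\in(0,1]$,
\[
\delta\sum_S\nu(S)\sum_uw_u(S)\ \le\ (\delta M+\theta)\|\nu\|+C\Err_i/\theta .
\]
\end{lemma}

\subsection{Reversal of Transmission Chains}

Lemma \ref{lem:impostor} is strongest when $\|\nu\|$ is small. To obtain such a measure, we follow the first transmissions toward vertices of higher degree until they reach a small marked set, and we then reverse them.

Fix an integer $\ell\ge0$ and let $H=\{x:d_x\ge2^\ell\}$. Independently of each other and of the epidemic, mark the vertices $x\in H$ with probabilities
\[
k_x=\min\{1,\ 16\eta_x+8h_x\}.
\]

\begin{definition}
An epidemic from $x_0\in H$ {\it ascends} if there is a path $x_0,\dots,x_m$, with $m\ge0$, that has the following properties.
\begin{itemize}
\item[(A1)] The degrees increase strictly along the path, and $x_m$ is its only marked vertex.
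\item[(A2)] The first $m$ arrows of the epidemic are $x_0\to x_1,\dots,x_{m-1}\to x_m$. Let $\zeta=t_{x_m}$, and let $\zeta+F_j$ be the first time after $\zeta$ at which $x_j$ fires.
\item[(A3)] $F_0>F_1>\dots>F_m$.
\item[(A4)] For each $j<m$, no arrow arrives at $x_j$ during $(\zeta,\zeta+F_j)$.
\end{itemize}
At most one path satisfies (A1) and (A2). The epidemic is {\it reversible} if it ascends and
\begin{equation}\label{eq:rev}
\prod_{j<m}\Bigl(e^{d_{x_j}(F_j-F_{j+1})}-1\Bigr)\ge1 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:reverse}
For every $y\in H$, we have $P_y(\text{reversible})\ge3/8$. Moreover, for all $\delta>0$ and $S\subseteq V$,
\begin{equation}\label{eq:dom}
P_y\bigl(\text{reversible},\ F_0\le\delta,\ I_{\zeta+\delta}=S\bigr)\ \le\ \nu_\delta(S):=\sum_{v\in H}k_vP_v(I_\delta=S).
\end{equation}
\end{lemma}

Remark: The constant $3/8$ does not depend on the length of the path. The reason is that, for a standard exponential variable $X$, the variable $e^X-1$ has the same law as its reciprocal. By Lemma \ref{lem:local}, a network with error $\epsilon$ has $\|\nu_\delta\|=O(\epsilon N)$ once $2^\ell\ge1/\epsilon$. Summing Lemma \ref{lem:impostor} over the $K$ classes then leads to Theorem \ref{thm:lower}.

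\section{General Networks with an Unknown Age}

On a regular network, the two ends of the first infected edge have the same likelihood given $(G_2,T_2)$. Hence $\pa_n(G)\le\pa_2(G)=1/2$, whatever cycles are present. So Theorem \ref{thm:upper} requires irregular vertices. The next theorem shows that it also requires the age.

\begin{theorem}\label{thm:noage}
Every network with degrees at most $D$ satisfies
\[
p_n(G)\le\frac12+\frac{2^{D+1}}{n}.
\]
\end{theorem}

Remark: A correction for small snapshots is necessary, since the star with $D$ leaves has $p_2(G)=D/(D+1)$.

\section{Conclusion}

Irregular vertices can make the source of an arbitrarily large outbreak almost certainly identifiable. The initial delay reflects the degree of the source, and exponential growth preserves this delay for an observer who knows the age. The best error obtainable by any network and any estimator has order $1/\sqrt{\log D}$. The construction is extremal and is not meant as a model of real contacts. Most of its vertices are irregular, which Lemma \ref{lem:local} shows to be unavoidable, because $\eta_x=1$ at every vertex of maximum degree. We leave open the best limiting detection probability without the age. Its supremum over all degree bounds lies between $1-\ln2$ and $1/2$.

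\appendices
\section{Proofs of the Theorems and Lemmas}

\subsection{Proof of Lemma \ref{lem:rank}}
\begin{proof}
Let $x$ be at distance $k\ge1$ from $o$. By (F2), the density of $(y_1,\dots,y_k)$ on $\{1>y_1>\dots>y_k>0\}$ is
\[
\frac{\alpha^{k-1}(1-y_1)^\alpha y_k^\alpha}{\mathrm B(\alpha,1+\alpha)\,y_1\cdots y_k}\le\frac{2\alpha^k}{y_1\cdots y_k},
\]
because $\mathrm B(\alpha,1+\alpha)\ge\mathrm B(\alpha,2)\ge1/(2\alpha)$. By (F3) and symmetry of the resulting integrand,
\[
\Ex\sqrt{R(x)}\le\frac{2\alpha^k}{k!}\Bigl(\int_0^1\frac{dy}{\sqrt{y(1-y)}}\Bigr)^k=\frac{2(\alpha\pi)^k}{k!}.
\]
There are at most $\Delta^k$ such vertices, $\Delta\alpha\le2$, and $R(o)=1$. Summing over $k$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
{\it Existence.} Take the complete bipartite graph $K_{\Delta,\Delta}$ as the core. For each $i$, partition its $2a^2$ vertices into blocks of size $a_i$, and join $2^i$ new vertices of type $i$ to all vertices of each block. The result is connected and $r$-graded. Every finite connected graph has finite connected covers of arbitrarily large girth, by residual finiteness of free groups. These covers are again $r$-graded.

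{\it Reduction to the tree.} If the girth exceeds $n$, the epidemic up to time $T_n$ lifts to an epidemic on $\mathbb T_r$. Different lifts of $G_n$ differ by a deck transformation, which does not affect the projected output. So we may analyze Steps 2 and 3 for an epidemic on $\mathbb T_r$. Core sources have probability $1/(r+1)$. It therefore suffices to bound the error by $C/r$ for a fixed irregular source $v^\star$, whose degree $b$ satisfies $4\le b\le a$.

Let the first transmission reach the vertex $o$ of the cluster $\Cl_0$ at time $s$, and condition on $o$. Let $\Cl_1$ be the next cluster infected directly by $v^\star$, at time $s+\tau$. Then $s$ and $\tau$ are independent exponentials of rates $b$ and $b-1$. The epidemics inside the clusters, timed from their entry, are independent of each other and of the spreading times on all edges outside the core. Write $W_0=W_{\Cl_0}$ and $W_1=W_{\Cl_1}$. Each $W_\Cl$ is a Gamma variable with shape in $[1,2]$.

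{\it The first cluster.} Put
\[
\Sigma=\sum_{\Cl\ne\Cl_0}e^{-2\lambda(\hat t_\Cl-s)}=\sum_{\Cl\ne\Cl_0}W_\Cl^2\,e^{-2\lambda(t_\Cl-s)}.
\]
If the entry vertex of $\Cl$ is at distance $k$ from $\{v^\star,o\}$, then $t_\Cl-s$ is a sum of $k$ independent standard exponentials, and it is independent of $W_\Cl$. There are at most $a$ entry vertices with $k=1$. For $k\ge2$ there are at most $2d^{k-2}a^2$, because the last two steps pass through an irregular vertex and each has at most $a$ choices. Since $\Ex W_\Cl^2\le6$ and $d/(1+2\lambda)\le2/3$,
\[
\Ex\Sigma\le6\Bigl(\frac{a}{1+2\lambda}+\sum_{k\ge2}\frac{2a^2d^{k-2}}{(1+2\lambda)^k}\Bigr)\le\frac Ca .
\]
The variable $W_0$ has bounded density and bounded mean, and $P(s<z)\le az$. Hence the event
\[
\mathcal A=\{\Sigma<a^{-1/2},\ \ a^{-1/4}\le W_0\le a,\ \ s\ge2\alpha\ln a\}
\]
fails with probability at most $Ca^{-1/4}\le C/r$. On $\mathcal A$ we have $W_0^2>\Sigma$, so $\hat\Cl=\Cl_0$. Also $|\hat s-s|\le\alpha\ln a\le\min\{s/2,1/a\}$.

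{\it The scores.} Normalize $R$ on $\Cl_0$ by $R(o)=1$. On $\mathcal A$, the score of each candidate $u$ is within an absolute constant factor of
\[
\sigma(u)=\sqrt{R(x(u))}\;g(d_us)\sum_{\Cl\sim u,\ \Cl\ne\Cl_0}W_\Cl^{\alpha d_u/2}e^{-d_u(t_\Cl-s)/2}.
\]
For the source, $\sigma(v^\star)\ge\sigma_0:=g(bs)W_1^{\alpha b/2}e^{-b\tau/2}$. The three factors are independent. Since $\alpha b/2\le1/2$ and $b\ge4$, the reciprocal of each factor has mean at most $3$. Thus $\Ex[1/\sigma_0]\le27$.

Now let $u\ne v^\star$. For each term in $\sigma(u)$, the difference $t_\Cl-s$ is at least the sum of the two spreading times from $x(u)$ through $u$ into $\Cl$. These times and $W_\Cl$ are independent of $(s,\tau,W_1,R)$, and $\Ex W_\Cl^{\alpha d_u/2}\le2$. Given $(s,\tau,W_1,R)$, the sum in $\sigma(u)$ therefore has mean at most
\[
2d_u(1+d_u/2)^{-2}\le8/d_u .
\]
Each core vertex has $a_i/r$ neighbors of degree $a_i$. Since the $a_i$ double, $\sum_ig(a_is)\le7$ for every $s>0$. Lemma \ref{lem:rank} now gives
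\[
\Ex\Bigl[\sum_{u\ne v^\star}\sigma(u)\Bigm| s,\tau,W_1\Bigr]\le\frac{56}{r}\,\Ex\sum_{x\in\Cl_0}\sqrt{R(x)}\le\frac Cr .
\]
Consequently $\Ex\bigl[\sum_{u\ne v^\star}\sigma(u)/\sigma_0\bigr]\le C/r$. On $\mathcal A$, the algorithm can fail only if the ratio inside this expectation is at least an absolute constant. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}

Two observations are used here and in the following proofs.

{\it Mixtures.} The function $\Phi(z)=\min_u\sum_{v\ne u}z_v$ is a minimum of linear forms with nonnegative coefficients. Let $\mu$ be a measure, and let $\Pi_\omega$ be probability laws that do not depend on $u$. Applying $\Phi$ at each set $A$ and summing over $A$ gives
\begin{equation}\label{eq:mix}
\pi_u\ge\int z_u(\omega)\Pi_\omega\,\mu(d\omega)\ \text{ for all }u\in V_i
\quad\Longrightarrow\quad
\Err_i\ge\int\Phi(z(\omega))\,\mu(d\omega).
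\end{equation}
The same holds with $V$ and $\Err$ in place of $V_i$ and $\Err_i$.

{\it First-arrow coupling.} Under $P_x$, the first arrow goes to a given neighbor $y$ at time $s$ with density $e^{-d_xs}$. After that, $x$ next fires following an exponential time of rate $d_x$. Until $x$ fires or receives an arrow, the other arrows can be taken from an independent epidemic with law $P_y$, shifted by $s$.

\begin{proof}
We have $\pi_x\ge\sum_{y\sim x}\int_0^1e^{-d_xs}\Pi_{\{x,y\},s}\,ds$. Apply (\ref{eq:mix}) with $\omega$ consisting of an edge and a time. This gives
\[
\Err\ge\sum_{xy\in E}\int_0^1e^{-\max\{d_x,d_y\}s}\,ds\ge\frac12\sum_{xy\in E}\frac1{\max\{d_x,d_y\}}=\frac14\sum_x\eta_x .
\]

Next let $x\in V_i$ and $\delta=2^{-i}$. In the first-arrow coupling, if $x$ receives an arrow before it fires again, the two epidemics reach the same state and can be continued together. Hence
\[
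\pi_x\ge e^{-2}\sum_{y\sim x}\int_0^\delta\Ex_y\bigl[e^{-d_xt_x}\mathbf 1_{\{t_x\le1\}}\,\Pi_{I_1,s+1}\bigr]\,ds .
\]
Apply (\ref{eq:mix}) with $\omega$ consisting of $y$, $s$ and the epidemic from $y$. Every weight $e^{-d_xt_x}$ is at most one, and $\delta\ge1/d_x$. Therefore
\[
e^2\Err_i\ge\delta\sum_y\Bigl(\sum_{x\in V_i,\,x\sim y}\Ex_y\bigl[e^{-d_xt_x}\mathbf 1_{\{t_x\le1\}}\bigr]-1\Bigr)\ge\sum_{x\in V_i}(h_x-e^{-d_x})-\delta N .
\]
Since $e^{-d_x}\le\delta$, the second claim follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:impostor}}
\begin{proof}
Fix $S$. Construct the epidemic by giving each vertex its own outgoing Poisson processes, which start when it is infected. For $u\in V_i\setminus S$, let $\xi_u$ indicate that $u$ does not fire within time $\delta$ of its infection. For a neighbor $y\in S$ of $u$, let $\xi_{yu}$ indicate that an arrow $y\to u$ occurs in $[0,\delta]$. All these indicators are independent, with
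\[
\Ex\xi_u\ge e^{-2},\qquad \Ex\xi_{yu}=q:=1-e^{-\delta}\in[\delta/2,\delta].
\]

Let $I'$ be the set infected from $S$ by time $\delta$ in the graph $G-u$. It is independent of $(\xi_u,\xi_{yu})$. The epidemic from $S\cup\{u\}$ has $I_\delta=I'\cup\{u\}$ when $\xi_u=1$. The epidemic from $S$ has the same state when $\xi_u\xi_{yu}=1$. Thus
\[
\Pi_{S\cup\{u\},s}\ge q^{-1}\,\Ex_S\bigl[\xi_u\xi_{yu}\,\Pi_{I_\delta,s+\delta}\bigr].
\]
Put $X_u=\xi_u\sum_yw_{uy}(S)\xi_{yu}$. From (\ref{eq:hyp}), (\ref{eq:mix}) and $|J|=\delta\ge q$, we obtain
\begin{equation}\label{eq:phiX}
\Err_i\ge e^{-6}\sum_S\nu(S)\,\Ex_S\Phi(X).
\end{equation}

Let $z=\max\{0,\ \delta\sum_uw_u(S)-\delta M\}$. We claim that $\Ex_S\Phi(X)\ge c\min\{z,z^2\}$. Assign the vertices $u$ one at a time to the lighter of two groups, using the weights $w_u(S)$. Each group then satisfies $\delta\sum w_u(S)\ge z/2$. Let $Y_1$ and $Y_2$ be the sums of $X_u$ over the two groups. They are independent, and $\Phi(X)\ge\min\{Y_1,Y_2\}$.

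After decreasing the weights if necessary, we may assume that $\Ex Y_1=\Ex Y_2=m:=z/(4e^2)$. Since $w_{uy}\le1$, we have $\Ex X_u^2\le\Ex X_u+e^2(\Ex X_u)^2$. Hence $\Ex Y_j^2\le mL$, where $L=1+e^2m$. The inequality $\min\{L,y\}\ge y-y^2/(4L)$ gives $\Ex\min\{L,Y_j\}\ge m/2$. Therefore
\[
\Ex\min\{Y_1,Y_2\}\ge\frac1L\,\Ex\min\{L,Y_1\}\;\Ex\min\{L,Y_2\}\ge\frac{m^2}{4L},
\]
which proves the claim.

Finally, $z\le\theta+\min\{z,z^2\}/\theta$. Multiply by $\nu(S)$, sum over $S$, and use (\ref{eq:phiX}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:reverse}}
\begin{proof}
{\it Ascent is likely.} Let $f_x$ be the probability that the epidemic from $x\in H$ does not ascend. We prove $f_x\le1/8$ by downward induction on $d_x$. If $x$ is marked, the epidemic ascends with $m=0$.

Otherwise, suppose that the first arrow goes to a vertex $y$ with $d_y>d_x$. Use the first-arrow coupling, and let $\tau$ be the waiting time until $x$ fires again. Whether the epidemic from $y$ ascends is independent of the mark of $x$. Suppose that it ascends and that its times satisfy $\zeta+F_0<\tau<t_x$. Then the epidemic from $x$ ascends along the same path with $x$ placed in front.

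The time $\zeta+F_0$ is at most the second firing time of $y$, which has mean $2/d_y$. So the conditional probability of failure is at most
\[
\tfrac18+2\min\{1,d_x/d_y\}+\Ex_ye^{-d_xt_x}.
\]
This bound also holds when $d_y\le d_x$, since it then exceeds one. In particular it covers the start of the induction. Averaging over $y$ gives $f_x\le(1-k_x)(1/8+2\eta_x+h_x)$. The right side is zero if $k_x=1$, and it equals $(1-k_x^2)/8$ otherwise.

{\it Condition (\ref{eq:rev}) costs at most one half.} Condition on (A1) and (A2) for a given path with $m\ge1$. The $F_j$ are then independent exponentials of rates $d_{x_j}$. Put $g_j=F_j-F_{j+1}$ for $j<m$, and $g_m=F_m$. On the event (A3), the gaps have density
\[
\prod_{j\le m}d_{x_j}e^{-d_{x_j}F_j}\le\prod_{j\le m}d_{x_j}e^{-d_{x_j}g_j}.
\]
So the probability that (A3) holds and (\ref{eq:rev}) fails is at most $P\bigl(\prod_{j<m}(e^{X_j}-1)<1\bigr)$, where the $X_j$ are independent standard exponentials. Since $P(e^{X_j}-1>z)=1/(1+z)$, each factor has the law of its reciprocal, and this probability is $1/2$. For $m=0$, condition (\ref{eq:rev}) always holds. Thus $P_y(\text{reversible})\ge7/8-1/2=3/8$.

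{\it Reversing the path.} Fix a path $\gamma=(x_0,\dots,x_m)$ with $x_0=y$ and $x_m=v$. Conditions (A1) and (A2) hold for $\gamma$ with probability at most $k_v\prod_{j<m}d_{x_j}^{-1}$. After time $\zeta$, the epidemic then has the law $P_\gamma$ started from all vertices of $\gamma$. Measure time from $\zeta$, and let $\mathcal B$ be the event that (A3), (A4) and (\ref{eq:rev}) hold, $F_0\le\delta$, and $I_\delta=S$.

From any initial set, a possible list of arrows on $[0,\delta]$ has density
\[
\exp\Bigl(-\sum_xd_x\max\{0,\delta-t_x\}\Bigr)
\]
with respect to Lebesgue measure on the arrow times. Take a list in $\mathcal B$. For each $j<m$, insert an arrow $x_{j+1}\to x_j$ at a time $s_j\in(F_{j+1},F_j)$. By (A3) and (A4), the result is a possible list for the epidemic from $v$ alone. In it, $x_j$ is infected by $x_{j+1}$ at time $s_j$, which is before $x_j$ first fires. All other infection times are unchanged, and so is $I_\delta$.

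The insertion is injective, because it is undone by deleting the arrows that infect $x_0,\dots,x_{m-1}$. It preserves Lebesgue measure and multiplies the density by $\prod_{j<m}e^{d_{x_j}s_j}$. By (\ref{eq:rev}),
\[
\prod_{j<m}\int_{F_{j+1}}^{F_j}e^{d_{x_j}s_j}\,ds_j\ge\prod_{j<m}\frac{e^{d_{x_j}(F_j-F_{j+1})}-1}{d_{x_j}}\ge\prod_{j<m}\frac1{d_{x_j}} .
\]
It follows that
\[
P_\gamma(\mathcal B)\prod_{j<m}d_{x_j}^{-1}\le P_v\bigl(I_\delta=S,\ y\text{ is infected along }x_m,\dots,x_0\bigr).
\]
For fixed $v$ and $y$, the events on the right are disjoint as $\gamma$ varies. Multiplying by $k_v$ and summing over all paths proves (\ref{eq:dom}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
An observer of $I_4$ can simulate $(G_n,T_n)$ whenever $|I_4|<n$. By (\ref{eq:growth}), it follows that $1-\pa_n(G)\ge\Err/N-e^{4D}/n$. So it suffices to reach a contradiction from
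\[
\Err\le\epsilon N,\qquad \epsilon=c_0/\sqrt K,
\]
for a sufficiently small absolute constant $c_0$. The constants $C$ below do not depend on $c_0$. Define $H$ using $\ell=\lceil\log_2(1/\epsilon)\rceil$. Lemma \ref{lem:local} gives
\begin{equation}\label{eq:small}
\sum_{x\in H}(\eta_x+h_x+k_x)\le C\epsilon N .
\end{equation}

{\it The set $H$ is large.} Let $N_i$ be the number of vertices of degree at least $2^i$. For $i<\ell$, apply Lemma \ref{lem:impostor} with $\nu$ the counting measure on the singletons $\{y\}$ with $d_y\ge2^{i+1}$. Take all permitted weights equal to one, $M=1$, $J=[0,2^{-i}]$ and $\theta=1/\ell$. Condition (\ref{eq:hyp}) follows by considering the first arrow.

A vertex $u\in V_i$ has at most $2\eta_ud_u$ neighbors of degree below $2^{i+1}$. The lemma therefore gives
\[
\sum_{u\in V_i}(1-2\eta_u)\le(2^{-i}+1/\ell)N_{i+1}+C\ell\Err_i ,
\]
and hence
\[
N_i\le(1+2^{-i}+1/\ell)N_{i+1}+2\sum_{u\in V_i}\eta_u+C\ell\Err_i .
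\]
Iterating over $0\le i<\ell$ yields $N\le e^3(|H|+C\ell\epsilon N)$. Since $\epsilon\le c_0$ and $\ell\epsilon\to0$ as $\epsilon\to0$, we have $|H|\ge N/30$ when $c_0$ is small.

{\it Weights for a class in $H$.} Now put $\theta=K^{-1/2}$. Fix $i\ge\ell$ and let $\delta=2^{-i}$. For $u\in V_i$, call a set $S$ {\it admissible} if it does not contain $u$ and contains at most $\theta/\delta$ neighbors of $u$. For admissible $S$ and a neighbor $y\in H$ of $u$, let
\[
q_{uy}(S)=P_y\bigl(\text{reversible},\ \zeta+F_0\le\delta,\ I_{\zeta+\delta}=S\bigr),
\]
and let $q_{uy}(S)=0$ otherwise. Set $w_{uy}(S)=q_{uy}(S)/\nu_\delta(S)$, with $0/0=0$. By (\ref{eq:dom}), these weights are at most one. They vanish unless $S$ is admissible and $y\in S$, so $w_u(S)\le M:=\theta/\delta$.

To check (\ref{eq:hyp}), use the first-arrow coupling for an arrow $u\to y$ at time $s'$. Suppose that the epidemic from $y$ realizes the event defining $q_{uy}(S)$, and that $u$ does not fire again before the stopping time $s=s'+\zeta+\delta$. The infected set at time $s$ is then $S\cup\{u\}$. The density of the first arrow, multiplied by the probability that $u$ does not fire again, is $e^{-d_us}$. Since $\zeta\le\delta$, every $s\in J:=[2\delta,3\delta]$ corresponds to some $s'\ge0$, and $e^{-d_us}\ge e^{-6}$ on $J$. The strong Markov property and the substitution $s'\mapsto s$ give (\ref{eq:hyp}) with $\nu=\nu_\delta$. Lemma \ref{lem:impostor} and (\ref{eq:small}) now yield
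\begin{equation}\label{eq:class}
\delta\sum_{u\in V_i}\sum_{y\sim u}\sum_Sq_{uy}(S)\le C\theta\epsilon N+C\Err_i/\theta .
\end{equation}

{\it The weights have large total mass.} Let $y\in H$ be a neighbor of $u$. The second firing time of $y$ exceeds $\delta$ with probability at most $2/(d_y\delta)\le2d_u/d_y$. If $\zeta\le\delta$ and $I_{\zeta+\delta}$ is not admissible, then $I_{2\delta}$ is not admissible either. Given any inadmissible value of $I_{2\delta}$, the vertex $u$ is infected by time $3\delta$ with probability at least $1-e^{-\theta}\ge\theta/2$. Hence
\[
P_y(I_{2\delta}\text{ is not admissible})\le\frac2\theta P_y(t_u\le3\delta)\le\frac{2e^6}\theta\,\Ex_ye^{-d_ut_u}.
\]
Together with Lemma \ref{lem:reverse}, this gives
\[
\sum_Sq_{uy}(S)\ge\frac38-2\min\Bigl\{1,\frac{d_u}{d_y}\Bigr\}-\frac{2e^6}\theta\,\Ex_ye^{-d_ut_u}.
\]
The right side is negative when $d_y\le d_u$, so the bound also holds for $y\notin H$. Since $\delta\ge1/d_u$, the left side of (\ref{eq:class}) is at least $\sum_{u\in V_i}(3/8-2\eta_u-2e^6h_u/\theta)$.

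Sum (\ref{eq:class}) over the at most $K$ nonempty classes in $H$, and use (\ref{eq:small}). We obtain
\[
\frac N{80}\le\frac38|H|\le C\Bigl(K\theta+\frac1\theta\Bigr)\epsilon N=2Cc_0N .
\]
This is a contradiction when $c_0$ is small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noage}}
\begin{proof}
We may assume $n\ge4\cdot2^D$, since otherwise the bound exceeds one. Reveal to the observer the unrooted tree $\mathcal T$ of transmissions that produced $G_n$, and let $L_v(\mathcal T)$ be its probability under $P_v$. Rooting $\mathcal T$ at a maximizer of $L_v$ shows that
\[
\max_vL_v\le\sum_vL_v-\sum_{uv\in\mathcal T}\min\{L_u,L_v\},
\]
which is a form of Hunter's bound \cite{hunter}. Summing over $\mathcal T$ gives
\[
Np_n(G)\le N-\sum_{uv\in E}O_{uv},\qquad O_{uv}=\sum_{\mathcal T\ni uv}\min\{L_u(\mathcal T),L_v(\mathcal T)\}.
\]
Since $\sum_{uv\in E}(1/d_u+1/d_v)=N$, it suffices to prove
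\begin{equation}\label{eq:overlap}
O_{uv}\ge\frac\kappa2\Bigl(\frac1{d_u}+\frac1{d_v}\Bigr),\qquad\kappa=1-\frac{3\cdot2^D}n .
\end{equation}
For the rest of this proof, write $a=d_u$ and $b=d_v$, with $a\le b$. Connectivity gives $b\ge2$.

{\it Densities of histories.} Put $\phi_x=\max\{0,T_n-t_x\}$. An edge $xy$ has exactly one infected end for a time $|\phi_x-\phi_y|$ before $T_n$. So $(\mathcal T,\phi)$ has density $\exp(-\sum_{xy\in E}|\phi_x-\phi_y|)$ in the $n-1$ positive coordinates of $\phi$, on the set where $\phi$ decreases along $\mathcal T$ away from the source.

Let $\omega$ consist of $\mathcal T$ and all coordinates of $\phi$ except $\phi_u$ and $\phi_v$. Let $f_u(\omega)$ and $f_v(\omega)$ be its densities under $P_u$ and $P_v$. Let $f(\omega)$ be its density under $P_{\{u,v\}}$, where the edge $uv$ is added to the tree. Denote the full density by $\rho(\phi_u,\phi_v)$, and let $m$ be the largest of the other coordinates. Then
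\[
f=\int_m^\infty\rho(x,x)\,dx=\frac{\rho(m,m)}{a+b-2}.
\]
Histories whose first transmission uses $uv$ contribute $f/a$ to $f_u$ and $f/b$ to $f_v$.

Under $P_{\{u,v\}}$, the third vertex is infected by $v$ with probability $(b-1)/(a+b-2)$. Write $\Ex'$ for expectation conditional on this event, and measure time from that infection. Let $\tau$ be the first time at which $u$ infects a vertex or the snapshot is taken. Let $\beta(s)$ be the number of infected neighbors of $u$ at time $s$, and put
\[
B(s)=\int_0^s\beta(t)\,dt,\qquad Z(s)=\int_0^se^{at-2B(t)}\,dt .
\]
On this event, $\omega$ is also compatible with source $v$ and the values $\phi_v=y>m$ and $\phi_u=m-s$, for $0<s<\tau$. Differentiating the exponent in $s$ and $y$ shows that
\[
\rho(m-s,y)=\rho(m,m)\,e^{-b(y-m)}e^{as-2B(s)}.
\]
These further histories contribute $(a+b-2)fZ(\tau)/b$ to $f_v$. Hence
\begin{equation}\label{eq:Z}
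O_{uv}\ge\int\min\{f_u,f_v\}\,d\omega\ge\frac1b+\frac{b-1}b\,\Ex'\min\{z,Z(\tau)\},\qquad z=\frac{b-a}{a(a+b-2)}\le\frac1a .
\end{equation}

{\it Bounding the expectation.} Compute $\beta$, $B$ and $Z$ in an auxiliary continuation of the epidemic in which $u$ never fires. It has the same infected set as the actual epidemic before $\tau$. By (\ref{eq:growth}), with probability at least $\kappa$ it has fewer than $n$ infected vertices at time $\ln2$. Given such an auxiliary epidemic, the probability of $\tau>s$ is $e^{-as+B(s)}$ for $s\le\ln2$.

Let $s_0$ be the smaller of $\ln2$ and the first time at which $Z$ reaches $z$. The conditional mean of $\min\{z,Z(\tau)\}$ is at least
\[
Q:=\int_0^{s_0}Z'(s)e^{-as+B(s)}\,ds=\int_0^{s_0}e^{-B(s)}\,ds\ge\frac{1-e^{-as_0}}a .
\]
If $s_0=\ln2$, then $Q\ge1/(2a)\ge z/(1+az)$. Otherwise $z=Z(s_0)\le e^{as_0}Q$, so $Q\ge ze^{-as_0}\ge z(1-aQ)$. In both cases
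\[
Q\ge\frac z{1+az}=\frac{b-a}{2a(b-1)} .
\]
By (\ref{eq:Z}), we get $O_{uv}\ge1/b+\kappa(b-a)/(2ab)$, which implies (\ref{eq:overlap}).
\end{proof}

\end{document}
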